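# How Much Smoothing Does the Deep Ritz Method Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the ReLU over a width $\epsilon>0$ makes the stochastic gradient of the Deep Ritz loss unbiased. We ask how small $\epsilon$ may be. For Poisson's equation in a $d$-dimensional ball, and stochastic gradient descent with step size $\eta$ and batch size $n$, the threshold is $\epsilon\asymp\eta/n$. Above it, the training of any network, shallow or residual, follows a generalized gradient flow of the Ritz energy. Below it, stable runs miss the boundary condition in the long-time average by at least $1/(d+2)$ of the true flux, at every width and depth. Wide shallow networks with random hidden weights reach any prescribed accuracy above the threshold and fail below it, with no stability assumption. At the threshold, shallow training is described by a jump process.

**AMS subject classifications:** 65N12, 65C05, 68T07, 62L20

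**Key words:** Deep Ritz method, Poisson's equation, smoothed ReLU, stochastic gradient descent, residual neural networks, optimization error.

## 1 Introduction

We study the training stage of the Deep Ritz method [1] on the model problem of Siipola [2]: Poisson's equation in a ball with a constant source term, solved by networks whose activation is a ReLU with a rounded corner. We first fix the setting.

### 1.1 Deep Ritz Method

Let $\Omega=B(0,1)\subset\mathbb R^d$ with $d\ge2$, and let $\lambda>0$ be the boundary penalty. The theoretical loss is

$$\mathcal L(u)=\int_\Omega\Big(\frac12|\nabla u|^2-u\Big)+\frac\lambda2\int_{\partial\Omega}u^2 .$$

Its minimizer $u_\lambda=\frac{1-|x|^2}{2d}+\frac1{d\lambda}$ solves the Robin problem

$$-\Delta u=1\ \text{ in }\Omega,\qquad \partial_\nu u+\lambda u=0\ \text{ on }\partial\Omega .$$

With independent uniform points $X_i\in\Omega$ and $Y_i\in\partial\Omega$, the sampled loss is

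$$\widehat{\mathcal L}(u)=\frac{|\Omega|}n\sum_{i=1}^n\Big(\frac12|\nabla u|^2-u\Big)(X_i)+\frac{\lambda|\partial\Omega|}{2m}\sum_{i=1}^m u(Y_i)^2 .$$

A network $u(x,\theta)$ is trained by stochastic gradient descent (SGD),

$$\theta_{k+1}=\theta_k-\eta g_k,\qquad g_k=\nabla_\theta\widehat{\mathcal L}(u(\cdot,\theta_k)),$$

with fresh points at every step.

### 1.2 Error analysis

Write $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v+\lambda\int_{\partial\Omega}uv$, and let $\|\cdot\|$ be the associated energy norm. Then $\langle u_\lambda,v\rangle=\int_\Omega v$, and the error $e=u-u_\lambda$ satisfies $\mathcal L(u)-\mathcal L(u_\lambda)=\frac12\|e\|^2$. We also measure the residual of the boundary condition, relative to the true flux $|\partial_\nu u_\lambda|=1/d$:

$$\mathcal R(u)^2=\frac{d^2}{|\partial\Omega|}\int_{\partial\Omega}(\partial_\nu u+\lambda u)^2 .$$

For a training time $T$, put $N=\lfloor T/\eta\rfloor$, $u_k=u(\cdot,\theta_k)$, $e_k=u_k-u_\lambda$, and

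$$\mathcal E_T^2=\frac1N\sum_{k<N}\|e_k\|^2,\qquad \mathcal R_T^2=\frac1N\sum_{k<N}\mathcal R(u_k)^2 .$$

Siipola reports that training failed with the ReLU and succeeded after smoothing, and introduces an activation that differs from the ReLU only on an interval of length $\epsilon$ [2, Section 2.1 and Appendix B]. The activation constant $\gamma=\frac32+\frac38\epsilon$ computed there only improves as $\epsilon$ decreases. Moreover, $g_k$ is unbiased for every $\epsilon>0$. How small must $\epsilon$ be for the failure of the ReLU to return?

We show that the answer is decided by

$$\kappa=\frac{\eta}{n\epsilon}.$$

If $\kappa\to0$, the energy decreases, and a small energy error forces a small boundary residual (Theorem 2.2). If $\kappa\to\infty$, stable runs have a residual floor of $1/(d+2)$, even when they start next to the solution (Theorem 2.3). Both theorems hold at every width and depth. For random shallow networks the dichotomy is unconditional (Theorem 2.4). Theorem 2.5 treats the critical case.

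Section 2 contains the statements, and Section 3 compares them with earlier work. The longer proofs are in the appendices.

## 2 Results

The idea of the proofs is as follows. A sample point falls in the rounded part of a neuron with probability of order $\epsilon$, and it then moves the parameters by an amount of order $\kappa$. These kicks arrive at rate $1/\kappa$. When they are frequent they average out, and a chain rule for definable functions lets us pass to the ReLU limit. When they are absent, a scaling identity loses one term. A quadratic function of the parameters, bounded from below, must then decrease at a fixed rate for as long as the boundary condition is well satisfied.

Notation: all limits are along sequences $(\eta,\epsilon,n,m)$ with $\eta\to0$ and $\epsilon\to0$. The batch sizes $n,m\ge1$ are arbitrary. The architecture, $T$ and, unless stated otherwise, $\theta_0$ are fixed. Positive constants $C_0,c_0$ depend only on $d$ and $\lambda$. A constant $C$ may depend on all fixed data, but not on $\eta,\epsilon,n,m$. The symbol $\nabla$ without a subscript acts on $x$, and $o_P(1)$ tends to zero in probability.

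### 2.1 Activation functions

**Definition 2.1.** Let $\sigma\in C^1(\mathbb R)$ be piecewise polynomial with finitely many pieces, and let $\sigma(s)=\max(s,0)$ for $|s|\ge1$. The *smoothed ReLU* is $\sigma_\epsilon(z)=\epsilon\,\sigma(z/\epsilon)$. We write $\sigma_0$ for the ReLU.

The activation of [2] is the case $\sigma(s)=s(1+s)^3$ on $[-1,0]$ and $\sigma(s)=\max(s,0)$ elsewhere. We will use that $\tau(s)=\sigma(s)-s\sigma'(s)$ is Lipschitz and vanishes outside $[-1,1]$.

### 2.2 Architectures and path norms

**Definition 2.2.** A *network* with $M$ units is given by

$$z_j=v_j\cdot x+b_j+\sum_{i<j}w_{ji}h_i,\qquad h_j=\sigma_\epsilon(z_j)\ \text{ or }\ h_j=z_j,\qquad u=c+\sum_{j=1}^M a_jh_j .$$

Each $w_{ji}$ and $a_j$ is either trained or fixed. Each $b_j$ and each entry of $v_j$ is either trained or zero. The output bias $c$ is trained. The vector of trained parameters is $\theta$. Within it, $V$ collects the input weights $v_j$, and $B$ collects the biases $b_j$ and $c$.

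This includes fully connected networks and the residual networks of [2, Definition 2.5], with an output bias. A skip connection is a weight fixed at $1$.

**Definition 2.3.** A *shallow network* is $u=c+\sum_j a_j\sigma_\epsilon(v_j\cdot x+b_j)$ with all parameters trained. We write $\omega_j=(v_j,b_j)$. Its *path norm* is $\|\theta\|_{\mathcal P}=\sum_j|a_j|\|\omega_j\|_1$.

**Lemma 2.1.** *For every network and every $\epsilon>0$,*

$$V\cdot\partial_Vu=x\cdot\nabla u,\qquad B\cdot\partial_Bu=u-x\cdot\nabla u-\epsilon\,\partial_\epsilon u .$$

*Proof.* Scaling $V$ has the same effect as scaling $x$. Multiplying $(x,B,\epsilon)$ by $s>0$ multiplies $u$ by $s$. Differentiate both statements at $s=1$. □

### 2.3 Bounds for the stochastic gradient

For a Lipschitz function $\varphi$, put

$$\widehat{\mathcal L}'[\varphi]=\frac{|\Omega|}n\sum_i(\nabla u\cdot\nabla\varphi-\varphi)(X_i)+\frac{\lambda|\partial\Omega|}m\sum_i(u\varphi)(Y_i).$$

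Its mean is $\langle e,\varphi\rangle$. The rounded parts of the neurons enter through

$$S(x)=\frac1\epsilon\sum_j\mathbf 1_{\{|z_j(x)|\le\epsilon\}}|\nabla z_j(x)| .$$

**Lemma 2.2.** *Let $|\theta|\le R$ and $0<\epsilon\le1$, and let $p$ be either $\epsilon$ or a coordinate of $\theta$. Then $|u|+|\nabla u|+|\partial_pu|\le C$ on $\overline\Omega$, and*

$$S\le C/\epsilon,\qquad\int_\Omega S\le C. \tag{2.1}$$

*Almost everywhere in $\Omega$,*

$$|\nabla\partial_pu|\le C(1+S),\qquad |\nabla^2u|\le\frac C\epsilon\sum_j\mathbf 1_{\{|z_j|\le\epsilon\}}|\nabla z_j|^2. \tag{2.2}$$

*The gradient $g$ exists almost surely, has components $\widehat{\mathcal L}'[\partial_pu]$, and is unbiased. Moreover,*

$$\mathbb E\big|\widehat{\mathcal L}'[\partial_pu]\big|\le C,\qquad \mathbb E|g|^2\le C\Big(1+\frac1{n\epsilon}\Big). \tag{2.3}$$

*Proof.* See Appendix A. □

### 2.4 Descent curves

Let $J(\theta,\epsilon)$ be the loss $\mathcal L$ of the network with activation $\sigma_{\min(|\epsilon|,1)}$. The ReLU energy $J_0=J(\cdot,0)$ need not be differentiable where kinks coincide, so we need a generalized gradient flow. We use two published results. Here *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [3], and $\partial F$ is the Clarke subdifferential.

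**Theorem 2.1.**

1. *If $f(x,y)$ is semialgebraic and integrable in $x$ for every $y$, then $y\mapsto\int f(x,y)\,dx$ is definable.*
2. *If $F$ is locally Lipschitz and definable, and $y(t)$ is absolutely continuous, then for almost every $t$ we have $(F\circ y)'(t)=\xi\cdot\dot y(t)$ for all $\xi\in\partial F(y(t))$.*

*Proof.* See [4] and [5, Theorem 1.3] for the first part, and [6, Theorem 5.8] for the second. □

**Definition 2.4.** Let $D(\theta)$ be the projection of $\partial J(\theta,0)$ onto the $\theta$-coordinates. A *descent curve* is a Lipschitz curve $\vartheta$ with $\vartheta(0)=\theta_0$ and $-\dot\vartheta\in D(\vartheta)$ almost everywhere.

**Lemma 2.3.** *The function $J$ is locally Lipschitz and definable. Outside a closed null set, $D(\theta)=\{\nabla_\theta J_0(\theta)\}$. Every descent curve satisfies*

$$J_0(\vartheta(t))+\int_0^t|\dot\vartheta|^2=J_0(\theta_0). \tag{2.4}$$

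*Proof.* See Appendix A. □

### 2.5 Bounds for the boundary residual

The following quantity is $\mathcal L'(u)[u-x\cdot\nabla u]$ with its second-derivative term deleted:

$$\mathcal V(u)=-\int_\Omega(u-x\cdot\nabla u)+\lambda\int_{\partial\Omega}u\,(u-\partial_\nu u).$$

**Lemma 2.4.** *Let $u\in W^{2,\infty}(\Omega)$ and $\beta=\frac{d+2+2\lambda}{d\lambda}-\frac1{d(d+2)}$. Then*

$$\langle e,x\cdot\nabla u\rangle\ge\frac{|\Omega|}{2d}\mathcal R(u)^2-C_0\big(\|e\|+\|e\|^2\big), \tag{2.5}$$

$$\mathcal V(u)+(d+1)\langle e,u\rangle-\beta\langle e,1\rangle\ge\frac{(d+2)|\Omega|}{2d}\Big(\frac1{(d+2)^2}-\mathcal R(u)^2\Big). \tag{2.6}$$

*Proof.* See Appendix A. □

### 2.6 Optimization errors

We can now state the main theorems.

**Theorem 2.2** (Enough smoothing)**.** *Consider any network, and let $\kappa\to0$. Then*

$$\inf_\vartheta\max_{k\le N}|\theta_k-\vartheta(k\eta)|=o_P(1),$$

*where the infimum is over descent curves on $[0,T]$. In particular, $\|e_l\|\le\|e_k\|+o_P(1)$ uniformly in $k\le l\le N$. With probability tending to one,*

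$$\mathcal R_T^2\le C_0\Big(\mathcal E_T+\mathcal E_T^2+\frac{1+|\theta_0|^2}T\Big). \tag{2.7}$$

*Proof.* See Appendix A. □

Fix any $R>0$ and any sequence $\zeta\to0$. Call a run *stable* if $\max_{k\le N}|\theta_k|\le R$ and $\max_{k<N}|\theta_{k+1}-\theta_k|\le\zeta$. For suitable $R$ and $\zeta$, the runs of Theorem 2.2 are stable with probability tending to one.

**Theorem 2.3** (Too little smoothing)**.** *Consider any network, and let $\kappa\to\infty$. With probability tending to one, either the run is not stable or*

$$\mathcal R_T^2\ge\frac1{(d+2)^2}-C_0\frac{1+|\theta_0|^2}T. \tag{2.8}$$

*Proof.* See Appendix A. □

**Remark 2.1.** Start any network sufficiently close to $u_\lambda$ in the energy norm, and take $T$ large. Then (2.7) and (2.8) exclude each other. The threshold is therefore $\epsilon\asymp\eta/n$ for every architecture that can approximate the solution well. In the plane, the floor is a quarter of the true flux.

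**Theorem 2.4** (Random shallow networks)**.** *Let $\omega_1,\omega_2,\dots$ be independent standard Gaussian vectors. Start a shallow network from $\omega_1,\dots,\omega_M$, $a=0$ and $c=0$. For almost every such sequence and every $\delta>0$ there is $M_0$ such that, for each $M\ge M_0$ and all sufficiently large $T$, the following hold with probability tending to one.*

1. *If $\kappa\to0$, then $\mathcal R_T\le\delta$, and $\|e_k\|\le\delta$ for all $1/\eta\le k\le N$.*
2. *If $\kappa\to\infty$, then*

$$\mathcal R_T\ge\frac1{d+2}-\delta\qquad\text{and}\qquad\mathcal E_T\ge\frac{c_0}{1+\max_{k\le N}\|\theta_k\|_{\mathcal P}} .$$

*Proof.* See Appendix B. □

Thus, under a path norm bound as in [2], the energy error also has a floor that does not depend on the width.

For the critical case, consider a shallow network and put $H_j=\{z_j>0\}$ and $\Gamma_j=\Omega\cap\{z_j=0\}$. Let $G(\theta)$ be the mean gradient that backpropagation returns for the ReLU, treating $\sigma_0''$ as zero. With $u,e,h_j$ taken at $\epsilon=0$, its $a_j$- and $c$-components are $\langle e,h_j\rangle$ and $\langle e,1\rangle$. Its $\omega_j$-block is given by

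$$\xi\cdot G_j=a_j\Big(\int_{\Omega\cap H_j}(\nabla u\cdot\nabla\ell-\ell)+\lambda\int_{\partial\Omega\cap H_j}u\ell\Big),\qquad\ell(x)=\xi\cdot(x,1). \tag{2.9}$$

Call $\theta$ *regular* if all $v_j\ne0$, all $|b_j|\ne|v_j|$, and the hyperplanes $\{z_j=0\}$ are distinct. For $x\in\Gamma_j$ and $|s|\le1$, let $y_j(x,s)$ be the parameter vector that vanishes outside the $\omega_j$-block and there equals

$$|\Omega|\,a_j\sigma''(s)\Big(a_j|v_j|^2\sigma'(s)+\sum_{i\ne j}a_i\mathbf 1_{H_i}(x)\,v_i\cdot v_j\Big)(x,1).$$

Let $\mu_\theta$ be the sum over $j$ of the images under $y_j$ of the measures $(|\Omega||v_j|)^{-1}d\mathcal H^{d-1}(x)\,ds$. Denote its total mass by $|\mu_\theta|$.

**Theorem 2.5** (Critical smoothing)**.** *Let $\kappa\to\kappa_0\in(0,\infty)$, and let the starting points converge to a regular point. Suppose that the solution of $\dot\vartheta=-G(\vartheta)$ from this point exists and is regular on $[0,T]$. Let $K$ be the first step at which $|z_j(X_i)|\le\epsilon$ for some $i,j$. Then*

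$$\max_{k\le\min(K,N)}|\theta_k-\vartheta(k\eta)|=o_P(1),$$

*and for every bounded continuous $F$,*

$$\mathbb E\big[F(\eta K,\theta_{K+1});\,K<N\big]\to\frac1{\kappa_0}\int_0^T \exp(-\Lambda(t))\int F\big(t,\vartheta(t)-\kappa_0y\big)\,\mu_{\vartheta(t)}(dy)\,dt,$$

*where $\Lambda(t)=\kappa_0^{-1}\int_0^t|\mu_{\vartheta(s)}|\,ds$. At regular points,*

$$G(\theta)+\int y\,\mu_\theta(dy)=\nabla_\theta J_0(\theta). \tag{2.10}$$

*Proof.* See Appendix C. □

By the Markov property, the theorem can be applied again after each jump, as long as the parameters stay regular. The limit follows $-G$ and jumps by $-\kappa_0y$ at rate $\kappa_0^{-1}\mu_\theta(dy)$. By (2.10), its mean velocity is the true negative gradient for every $\kappa_0$.

## 3 Literature and discussion

It is known that the sampled Ritz gradient is biased for the ReLU itself. Taylor, Pardo and Muñoz-Matute [7] attribute poor training to the Dirac mass in $\sigma_0''$. Rowan [8] tests this explanation numerically and observes that the energy rises when training starts at the solution. Baharlouei et al. [9] point out that the bias persists for every sample size, and propose exact integration. Related effects occur in double backpropagation [10] and in reparameterization gradients [11], where a surface correction like that in (2.10) appears.

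A bias alone does not bound the error of training from below, since a larger network might compensate for it. Theorem 2.3 gives a floor that is independent of the architecture, and it does so for gradients that are unbiased.

The idea that a steep smoothing can behave like a discontinuity on a finite sample is the "empirical bias" of Suh et al. [12], stated there for a single gradient estimate. Wagner, Khajwal and Ong [13] give sufficient conditions for SGD with vanishing smoothing in probabilistic programs. Training analyses of the Deep Ritz method such as [14] keep the activation fixed. We know of no earlier two-sided threshold.

For comparison, the curvature of $J(\cdot,\epsilon)$ can be of order $1/\epsilon$ where two kinks meet. The usual descent lemma, combined with (2.3), would therefore ask for $\eta\lesssim\epsilon$ and $\eta\ll n\epsilon^2$. Theorem 2.2 needs only $\eta\ll n\epsilon$.

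Several tools are borrowed. The passage to a differential inclusion follows [6, 15], and the argument that $D$ is almost everywhere a gradient follows [16]. Limits of gradients in definable families are studied in [17]. For the ReLU, the second identity of Lemma 2.1 is the full-gradient decomposition of [18]. Tracking quadratic functions of the weights is familiar from balancedness [19] and from fluctuation-dissipation relations [20]. Inequality (2.5) rests on Rellich's identity [21], and the first part of Theorem 2.4 uses the lazy-training idea [22].

Our results concern plain SGD with fresh samples on a fixed, arbitrarily long time interval. They do not cover Adam, times that grow with $\kappa$, or smoothings such as GELU that are not piecewise polynomial. For deep networks below the threshold, we have not determined when runs are stable, and our lower bound concerns the boundary residual only. We do not claim that the constant $1/(d+2)$ is optimal.

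# Appendices

## A Missing proofs

We use Doob's inequality in the following form. Let $K\le N$ be a stopping time, and let $\xi_k$ be martingale differences with conditional second moments at most $\Sigma^2$ for $k<K$. Then

$$\mathbb E\max_{l\le K}\Big|\eta\sum_{k<l}\xi_k\Big|^2\le4T\eta\Sigma^2. \tag{A.1}$$

*Proof of Lemma 2.2.* All $z_j$ and $h_j$ are $C^1$ in $(x,\theta,\epsilon)$. For a nonlinear unit,

$$\nabla h_j=\sigma'(z_j/\epsilon)\nabla z_j,\qquad\partial_ph_j=\sigma'(z_j/\epsilon)\partial_pz_j+\mathbf 1_{\{p=\epsilon\}}\tau(z_j/\epsilon).$$

Induction on $j$ bounds all values and first derivatives by $C$. In particular $S\le C/\epsilon$.

Discard the null set of points $x$ at which, for some $j$, the number $z_j/\epsilon$ is a breakpoint of $\sigma$ and $\nabla z_j\ne0$. At every other point, either the factor $\sigma'(z_j/\epsilon)$ is differentiable, or it is continuous and $\nabla z_j=0$. By induction, $\nabla h_j$ is differentiable in $(\theta,\epsilon)$ there, and

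$$\partial_p\nabla h_j=\sigma'(z_j/\epsilon)\,\partial_p\nabla z_j+\sigma''(z_j/\epsilon)\,\partial_p(z_j/\epsilon)\,\nabla z_j .$$

The last term is read as zero where $\nabla z_j=0$. The weak gradient $\nabla\partial_ph_j$ satisfies the same recursion. Likewise,

$$\nabla^2h_j=\sigma'(z_j/\epsilon)\nabla^2z_j+\epsilon^{-1}\sigma''(z_j/\epsilon)\nabla z_j\otimes\nabla z_j,\qquad\nabla^2z_j=\sum_{i<j}w_{ji}\nabla^2h_i .$$

Since $\sigma''$ is bounded and supported in $[-1,1]$, induction gives (2.2). Dominated convergence shows that $J$ is differentiable for $0<\epsilon<1$, with $\partial_pJ=\langle e,\partial_pu\rangle$, and that $g$ is unbiased.

On any line, $z_j$ is piecewise polynomial. The number of pieces and their degrees are bounded in terms of $\sigma$ and the architecture alone. This follows by induction, because a nonconstant polynomial of bounded degree takes each breakpoint value a bounded number of times. Hence the line splits into at most $C$ intervals on which $z_j$ is monotone. On each of them, the variation of $z_j$ within $\{|z_j|\le\epsilon\}$ is at most $2\epsilon$. Applying Fubini's theorem in each coordinate direction gives $\int_\Omega S\le C$.

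Together with (2.2), this proves the first bound in (2.3). Finally, $\int_\Omega S^2\le C/\epsilon$, the $X_i$ are independent, and the boundary term is bounded. This proves the second. □

*Proof of Lemma 2.3.* By Lemma 2.2, $J$ is Lipschitz on $\{|\theta|\le R\}\times(0,1]$.

Fix $\theta$ and let $\epsilon\to0$. Each $z_j$ converges uniformly to its ReLU counterpart $z_j^0$. By induction, the gradients converge almost everywhere. Indeed, where $z_j^0\ne0$ we have $\sigma'(z_j/\epsilon)\to\mathbf 1_{\{z_j^0>0\}}$, while $\nabla z_j^0=0$ almost everywhere on $\{z_j^0=0\}$. Thus $J(\theta,\epsilon)\to J_0(\theta)$, and $J$ is locally Lipschitz everywhere.

For $\epsilon>0$ the integrands are semialgebraic, and $\int_{\partial\Omega}f=d\int_\Omega f(x/|x|)\,dx$. So $J$ is definable for $\epsilon\neq0$ by Theorem 2.1, and hence so is its continuous extension.

Apply the chain rule of Theorem 2.1 to a curve $(\vartheta(t),0)$. For almost every $t$,

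$$(J_0\circ\vartheta)'=\xi\cdot\dot\vartheta\qquad\text{for all }\xi\in D(\vartheta).$$

For a descent curve, the choice $\xi=-\dot\vartheta$ gives (2.4). Taking coordinate lines as curves and using Fubini's theorem gives $D=\{\nabla_\theta J_0\}$ almost everywhere. The exceptional set is definable and null, so its closure is null. □

*Proof of Lemma 2.4.* Put $r=\partial_\nu u+\lambda u=\partial_\nu e+\lambda e$, and recall that $|\partial\Omega|=d|\Omega|$. Integration by parts gives

$$\begin{aligned}\langle e,x\cdot\nabla e\rangle&=\Big(1-\frac d2\Big)\int_\Omega|\nabla e|^2+\int_{\partial\Omega}\Big(\frac12|\nabla e|^2+\lambda e\,\partial_\nu e\Big)\\&\ge\frac12\int_{\partial\Omega}r^2-\frac{d+\lambda}2\|e\|^2 .\end{aligned}$$

Adding $\langle e,x\cdot\nabla u_\lambda\rangle\ge-C_0\|e\|$ proves (2.5).

Next, $\int_\Omega x\cdot\nabla u=\int_{\partial\Omega}u-d\int_\Omega u$, so

$$\mathcal V(u)=-(d+1)\int_\Omega u+\int_{\partial\Omega}\big(u+(\lambda+\lambda^2)u^2-\lambda ur\big).$$

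Let $s=1/(d+2)$. We have $\int_\Omega u_\lambda=\frac{|\Omega|}d(s+\frac1\lambda)$, and $u_\lambda=\frac1{d\lambda}$ on $\partial\Omega$. Hence $\mathcal V(u_\lambda)=s|\Omega|/d$. Also $\langle e,u\rangle=\|e\|^2+\int_\Omega e$ and $\langle e,1\rangle=\lambda\int_{\partial\Omega}e$. Substituting $u=u_\lambda+e$, the left side of (2.6) equals

$$(d+1)\|e\|^2+\int_{\partial\Omega}\Big(\frac s{d^2}-\frac rd+(\lambda+\lambda^2)e^2-\lambda e\Big(r-\frac sd\Big)\Big).$$

Put $\rho=d\cdot r$ and complete the square in $\lambda e$. The integrand, multiplied by $d^2$, is at least

$$s-\rho-\frac{(\rho-s)^2}4\ \ge\ s-\rho-\frac{(\rho-s)^2}{2s}=\frac{s^2-\rho^2}{2s}.$$

Integrating proves (2.6). □

*Proof of Theorem 2.2.* Put $E_0=J_0(\theta_0)-\mathcal L(u_\lambda)$ and $R=|\theta_0|+\sqrt{TE_0}+1$. By (2.4) and the Cauchy–Schwarz inequality, every descent curve satisfies $|\vartheta|\le R-1$ up to time $T$. Let $K$ be the first $k$ with $|\theta_k|>R$, or $N$ if that is smaller.

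Let $\xi_k=g_k-\nabla_\theta J(\theta_k,\epsilon)$. By (2.3) and (A.1),

$$\mathbb E\max_{l\le K}\Big|\eta\sum_{k<l}\xi_k\Big|^2+\mathbb E\sum_{k<K}\eta^2|g_k|^2\le C(\eta+\kappa). \tag{A.2}$$

So, on events of probability tending to one, $\max_{l\le K}|\eta\sum_{k<l}\xi_k|\le(\eta+\kappa)^{1/4}$. Choose an arbitrary run from each of these events.

Let $y$ start at $\theta_0$, have velocity $-\nabla_\theta J(\theta_k,\epsilon)$ on $[k\eta,(k+1)\eta)$ for $k<K$, and be constant afterwards. These curves are uniformly Lipschitz, and $\max_{k\le K}|\theta_k-y(k\eta)|\to0$. Along a subsequence, $y\to\vartheta$ uniformly, $\dot y\to\dot\vartheta$ weakly in $L^2$, and $K\eta\to T'\le T$.

The Clarke subdifferential is locally bounded and has a closed graph. Therefore $\operatorname{dist}(-\dot y(t),D(\vartheta(t)))\to0$ for almost every $t<T'$. As $D(\vartheta(t))$ is compact and convex, Mazur's lemma shows that $\vartheta$ is a descent curve on $[0,T']$. Then $|\theta_K|\to|\vartheta(T')|\le R-1$, so $K=N$ eventually and $T'=T$.

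This applies to every subsequence and every choice of runs, which proves the first assertion. The statement about $\|e_k\|$ follows from (2.4) and the Lipschitz continuity of $J$.

By Lemma 2.1, the conditional mean of $V_k\cdot(g_k)_V$ is $\langle e_k,x\cdot\nabla u_k\rangle$. Sum the identity

$$\tfrac12|V_{k+1}|^2-\tfrac12|V_k|^2=-\eta V_k\cdot(g_k)_V+\tfrac12\eta^2|(g_k)_V|^2$$

over $k<K$. Using (A.1) and (A.2), we get

$$\eta\sum_{k<K}\langle e_k,x\cdot\nabla u_k\rangle\le\tfrac12|\theta_0|^2+o_P(1).$$

Since $K=N$ with probability tending to one, (2.5) gives (2.7). □

*Proof of Theorem 2.3.* Let $K$ be the first $k$ with $|\theta_k|>R$, or $N$ if that is smaller. Define

$$\Phi(\theta)=\frac{d+1}2|V|^2+\frac{d+2}2|B|^2-\beta c .$$

Since $c$ is a coordinate of $B$, we have $-C_0\le\Phi\le C_0(1+|\theta|^2)$. Lemma 2.1 and the identity $\nabla(u-x\cdot\nabla u)=-\nabla^2u\,x$ give

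$$\nabla_\theta\Phi(\theta_k)\cdot g_k=A_k-\frac{|\Omega|}n\sum_i\big(\nabla u_k\cdot\nabla^2u_k\,x\big)(X_i)-(d+2)\,\epsilon\,\widehat{\mathcal L}'[\partial_\epsilon u_k]. \tag{A.3}$$

Here $A_k$ involves only sampled values of $u_k$ and $\nabla u_k$. Thus $|A_k|\le C$ for $k<K$. Its conditional mean $\bar A_k$ is the left side of (2.6) at $u_k$.

We multiply (A.3) by $\eta$ and sum over $k<K$. By (A.1), the first term gives $\eta\sum\bar A_k+o_P(1)$. By (2.3), the last term gives a quantity of mean absolute value at most $C\epsilon$.

For the middle term, let

$$Z_k=\Omega\cap\bigcup_j\big\{|z_j|\le\epsilon,\ |\nabla z_j|>\kappa^{-1/2}\big\},$$

evaluated at $\theta_k$. By (2.1), $|Z_k|\le C\epsilon\kappa^{1/2}$ for $k<K$. The probability that an interior point of some step $k<K$ lies in $Z_k$ is therefore at most

$$CnN\epsilon\kappa^{1/2}\le C\kappa^{-1/2}.$$

Outside $Z_k$, (2.2) gives $|\nabla^2u_k|\le C\kappa^{-1/2}S$. By (2.1), the points outside the sets $Z_k$ contribute at most $C\kappa^{-1/2}$ in mean absolute value. So the middle term sums to $o_P(1)$.

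On a stable run, $K=N$ and

$$\sum_{k<N}\eta^2|g_k|^2\le\zeta\eta\sum_{k<K}|g_k| .$$

By (2.3), the right side has mean at most $C\zeta$. Summing the increments of the quadratic function $\Phi$, we conclude that on stable runs

$$\eta\sum_{k<N}\bar A_k\le\Phi(\theta_0)-\Phi(\theta_N)+o_P(1)\le C_0(1+|\theta_0|^2)+o_P(1).$$

Now (2.6) gives (2.8). □

## B Shallow networks

*Proof of Theorem 2.4, part 1.* Consider a descent curve, with $u,e,h_j$ taken at $\epsilon=0$. The function $J$ is continuous and is quadratic in $(a,c)$, so its derivatives in $(a,c)$ are continuous. Hence

$$\dot a_j=-\langle e,h_j\rangle,\qquad\dot c=-\langle e,1\rangle .$$

Initially $u=0$, so (2.4) gives $\|e(t)\|\le\|u_\lambda\|$ and $\int_0^1|\dot\vartheta|^2\le\|u_\lambda\|^2$.

Fix $\delta'>0$ and write $h(\omega)=\sigma_0(\omega\cdot(x,1))$. Since $u_\lambda$ is a sum of univariate quadratics, piecewise linear interpolation gives a finite sum $\sum_l\alpha_lh(\omega^l)$ within $\delta'$ of $u_\lambda$, with distinct $\omega^l$. The map $\omega\mapsto h(\omega)$ is continuous in the energy norm. Choose $s>0$ so that the balls $B(\omega^l,2s)$ are disjoint, and so that replacing each $h(\omega^l)$ by any average of $h$ over points of its ball changes the sum by at most $\delta'$.

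Almost surely, every ball contains a positive limiting fraction of the $\omega_j$. So for some $p>0$ and all large $M$, each $B(\omega^l,s)$ initially contains at least $2pM$ neurons. At any time $t\le1$, at most $\|u_\lambda\|^2/s^2$ neurons are farther than $s$ from their initial positions. For large $M$, each $B(\omega^l,2s)$ therefore contains at least $pM$ neurons.

Share $\alpha_l$ equally among these neurons. This gives $u^\sharp=\sum_ja_j^\sharp h_j$ with $\|u^\sharp-u_\lambda\|\le2\delta'$ and $|a^\sharp|\le|\alpha|/\sqrt{pM}$. For almost every $t\le1$,

$$\begin{aligned}\|e\|^2&=\langle e,u\rangle-\langle e,u^\sharp\rangle+\langle e,u^\sharp-u_\lambda\rangle\\&\le-\frac12\frac d{dt}\big(|a|^2+c^2\big)+\frac{|\alpha|}{\sqrt{pM}}|\dot\vartheta|+2\delta'\|u_\lambda\| .\end{aligned}$$

Integrate over $[0,1]$, using $a(0)=0$ and $c(0)=0$. Since $\|e\|$ is nonincreasing,

$$\|e(t)\|^2\le\|u_\lambda\|\Big(\frac{|\alpha|}{\sqrt{pM}}+2\delta'\Big)\qquad\text{for all }t\ge1 .$$

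Choose $\delta'$ small, then $M$ large, and then $T$ large. Theorem 2.2 gives both claims. □

*Proof of Theorem 2.4, part 2.* We first prove stability. Let $r_0>0$ be the smallest initial value of $|\omega_j|$, and put $R^2=|\theta_0|^2+T\|u_\lambda\|^2+1$. Let $K$ be the first $k$ with $|\theta_k|>R$ or $\min_j|\omega_j|<r_0/2$, or $N$ if that is smaller.

Let $k<K$. If the strip $\{|z_j|\le\epsilon\}$ meets $\overline\Omega$, then $|\omega_j|\le2|v_j|+\epsilon$, so $|v_j|\ge r_0/8$ for small $\epsilon$. The strips therefore meet $\Omega$ in volume $O(\epsilon)$ and $\partial\Omega$ in measure $O(\sqrt\epsilon)$. With probability at least $1-C/\kappa$, no interior point falls in a strip before step $K$. We work on this event, where $|g_k|\le C$ by (2.2).

We have

$$\omega_j\cdot\partial_{\omega_j}u-a_j\partial_{a_j}u=-\epsilon a_j\tau(z_j/\epsilon).$$

This function is $O(\epsilon)$ and vanishes outside the strip. So $|\omega_j|^2-a_j^2$ changes by $O(\eta\epsilon+\eta^2)$ in one step, and by $o(1)$ up to step $K$. In particular, $|\omega_j|^2\ge r_0^2-o(1)$ at step $K$.

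The increment of $|a|^2+c^2$ is $-2\eta\widehat{\mathcal L}'[u_k]+O(\eta^2)$. The conditional mean of $\widehat{\mathcal L}'[u_k]$ is $\langle u_k-u_\lambda,u_k\rangle\ge-\frac14\|u_\lambda\|^2$. By (A.1), at step $K$,

$$|\theta_K|^2\le|\theta_0|^2+2\big(|a|^2+c^2\big)+o(1)\le|\theta_0|^2+T\|u_\lambda\|^2+o_P(1).$$

Thus, with probability tending to one, $K=N$ and the run is stable with $\zeta=C\eta$. Theorem 2.3 gives the bound on $\mathcal R_T$.

For the energy error, let $\tilde g_k$ be $g_k$ with the terms containing $\sigma''$ deleted. For $k<K$ it is bounded, its conditional mean is $G(\theta_k)+O(\sqrt\epsilon)$, and it equals $g_k$ on the event above. Also, $u_k$ is within $O(\sqrt\epsilon)$ of its ReLU counterpart in the energy norm.

For $\omega=(v,b)$, put $q=-b/|v|$ and $\hat v=v/|v|$, and define

$$\Psi(\omega)=|\omega|^2\psi(q),\qquad\psi(q)=d\int_0^q\frac{s\,(1-s^2)_+}{(1+s^2)^2}\,ds .$$

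The function $\psi$ is even, nonnegative, and constant for $|q|\ge1$. So $\Psi$ extends to a nonnegative function with Lipschitz gradient, and $|\nabla_\omega\Psi|\le C_0|\omega|$.

Take $\xi=\nabla_\omega\Psi(\omega_j)$ in (2.9), and first replace $u$ by $u_\lambda$. If $\Gamma_j$ is empty, the result is zero. Otherwise, Green's formula and the identity $\nabla_\omega\Psi\cdot(q\hat v,1)=-|v|(1+q^2)^2\psi'(q)$ give

$$a_j\frac{q_j}d\int_{\Gamma_j}\ell=-a_j|v_j|\,|\Gamma_j|\,q_j^2(1-q_j^2). \tag{B.1}$$

Now let

$$\chi(x)=\frac{d+1}2(1-|x|^2)-\frac{(d+1)(d+3)}8(1-|x|^2)^2 .$$

On the unit ball of $\mathbb R^{d-1}$, the means of $1-|y|^2$ and $(1-|y|^2)^2$ are $\frac2{d+1}$ and $\frac8{(d+1)(d+3)}$. Hence the mean of $\chi$ over a section of $\Omega$ at distance $|q|$ from the origin is $q^2(1-q^2)$. In particular, $\int_\Omega\chi>0$.

Since $\chi$ vanishes on $\partial\Omega$, the quantity (B.1) equals $-a_j|v_j|\int_{\Gamma_j}\chi=\langle a_jh_j,\chi\rangle$. These terms sum to $\langle u,\chi\rangle=\int_\Omega\chi+\langle e,\chi\rangle$. Restoring $u$ in (2.9) changes the $j$th term by at most $C_0|a_j||\omega_j|\|e\|$. Therefore

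$$\sum_j\nabla_\omega\Psi(\omega_j)\cdot G_j\ge\int_\Omega\chi-C_0\big(1+\|\theta\|_{\mathcal P}\big)\|e\| .$$

Sum the increments of $\sum_j\Psi(\omega_j)\ge0$ along the run, and apply (A.1) to $\tilde g_k$. We obtain

$$\int_\Omega\chi\le C_0\Big(1+\max_{k\le N}\|\theta_k\|_{\mathcal P}\Big)\mathcal E_T+\frac{C_0|\theta_0|^2}T+o_P(1).$$

Taking $T$ large completes the proof. □

## C The jump process

*Proof of Theorem 2.5.* Let $U$ be a compact neighbourhood of $\vartheta([0,T])$ consisting of regular points. On $U$, the sets $\Omega\cap H_j$ and $\partial\Omega\cap H_j$ depend on $\theta$ in a Lipschitz way, as measured by their symmetric differences. So $G$ is Lipschitz on $U$.

Before step $K$ we have $g_k=\tilde g_k$, with $\tilde g_k$ as in Appendix B. On $U$, this vector is bounded and has conditional mean $G(\theta_k)+o(1)$. Now (A.1) and Gronwall's inequality give the first assertion. They also show that the run stays in $U$ up to step $\min(K,N)$ with probability tending to one.

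Fix $\theta_k\in U$, and parametrize the $j$th strip by

$$X=x+\epsilon s\frac{v_j}{|v_j|^2},\qquad z_j(x)=0,\qquad dX=\frac\epsilon{|v_j|}\,d\mathcal H^{d-1}(x)\,ds .$$

Uniformly on $U$, the points of this strip within $C\epsilon$ of another kink or of $\partial\Omega$ have volume $o(\epsilon)$. At any other point, the terms containing $\sigma''$ contribute $(y_j(x,s)+o(1))/(n\epsilon)$ to $g_k$.

Taking means shows that $\nabla_\theta J(\theta,\epsilon)\to G(\theta)+\int y\,\mu_\theta(dy)$, locally uniformly on the regular set. Since $J(\cdot,\epsilon)\to J_0$, this proves (2.10).

Since $n\epsilon=\eta/\kappa$, two points of one batch lie in the strips with probability $O(\eta^2)$. If exactly one does, and it avoids the exceptional set above, then

$$\theta_{k+1}=\theta_k-\kappa_0y_j(x,s)+o(1).$$

Put $I_F(t,\theta)=\kappa_0^{-1}\int F(t,\theta-\kappa_0y)\,\mu_\theta(dy)$. By dominated convergence, this is continuous on $[0,T]\times U$. Given the past, on $\{K\ge k,\ \theta_k\in U\}$, the mean of $F(k\eta,\theta_{k+1})\mathbf 1_{\{K=k\}}$ is $\eta\,(I_F(k\eta,\theta_k)+o(1))$, uniformly. Sum up to the exit from $U$ and use the first assertion. Uniformly in $l\le N$,

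$$\mathbb E\big[F(\eta K,\theta_{K+1});\,K<l\big]=\eta\sum_{k<l}\mathbb P(K\ge k)\,I_F\big(k\eta,\vartheta(k\eta)\big)+o(1). \tag{C.1}$$

For $F=1$, Gronwall's inequality gives $\mathbb P(K\ge k)=\exp(-\Lambda(k\eta))+o(1)$. Substituting this into (C.1) with $l=N$ proves the stated limit. □
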